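\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cl}{\mathscr{C}(A,\Lambda)}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mbi}{\mathbf{i}}
\newcommand{\tp}{\mathbf{t}}
\renewcommand{\Re}{\mathrm{Re}}
\renewcommand{\Im}{\mathrm{Im}}

\title{Architecture-independent rhythms in hierarchical\\ predictive coding networks with transmission delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alpha-band travelling waves have been proposed as a signature of predictive coding, on the basis of models with identical layers and identity connections. We determine which features of these waves survive for arbitrary finite depth, arbitrary widths and arbitrary layer-dependent weights, in the time-continuous model without instantaneous feedforward drive. For linear networks with a common delay $\tau$, the first oscillation to appear lies in an explicit band that depends only on $\tau$ and on the largest feedback rate. For a delay of 12\,ms and feedback time constants of at least 200\,ms, this band is 8.0--13.2\,Hz. When feedback is weak relative to the feedforward gain, every such network oscillates at some delay, with a period close to $8\tau$, uniformly in its size. Below an explicit frequency, sensory input drives forward waves and top-down input drives backward waves. We then add nondecreasing activation functions of slope at most one, together with unequal delays. Assuming that an equilibrium exists, we find the exact worst-case delay threshold for global convergence, and show that just above it the frequency-weighted power spectrum of any bounded activity concentrates at one explicit frequency. Finally, if the predictions themselves are nonlinear, the exact threshold is smaller and arbitrarily slow oscillations become possible.
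\end{abstract}

\section{Introduction}

Messages between cortical areas take time to arrive. This matters for predictive coding~\cite{RB99}, in which each area sends a prediction to the area below and corrects itself using the error that comes back. The correction is always based on an outdated state, so it can overshoot. Alamia and VanRullen~\cite{AVR19} observed that a single loop of this kind, with one-way delay $\tau$, starts to oscillate with period $8\tau$, which is an alpha rhythm for physiological delays. In simulations of a hierarchy, the rhythm travelled forward under sensory input and backward under top-down input, as it did in EEG recordings. They proposed that such waves are a signature of predictive coding; see also~\cite{Friston}.

Faye, Fouilh\'e and VanRullen~\cite{FFV} developed a mathematical framework for this question. In an infinite linear chain with delays and identity connections, they computed purely oscillatory solutions, and found them in the alpha, beta and gamma bands. Their analysis does not decide which of these oscillations appears first. They also single out three restrictions to be lifted: the weights are symmetric, they are the same in all layers, and the dynamics are linear. A subsequent study~\cite{ADFV} treats bistable fronts in a nonlinear chain, without delays. Yet a rhythm can only be a signature of a computational principle if it does not depend on what the network has learned.

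Here we prove results of this kind for the model without instantaneous feedforward drive, the case in which oscillatory waves were studied in~\cite{AVR19,FFV}. For linear networks with a common delay and arbitrary weights, we bound the frequency of the first oscillation (Theorem~\ref{thm:band}), show that this oscillation must appear when feedback is weak (Theorem~\ref{thm:onset}), and find the direction of driven waves in explicit frequency ranges (Theorem~\ref{thm:dir}). For networks with monotone activation functions and unequal delays, we obtain the exact worst-case threshold for global convergence and the frequency selected at that threshold (Theorem~\ref{thm:main}). Theorem~\ref{thm:nonconvex} gives the threshold for nonlinear predictions, where frequency selection fails.

Several ideas come from other settings. The threshold of a single loop goes back to Hayes~\cite{Hayes}, and symmetric neural networks with one delay were analyzed by diagonalization in~\cite{MW89}. Vinnicombe~\cite{Vin} used numerical ranges to handle unequal reciprocal delays in linear congestion control, a problem analogous to ours without the feedback term. Our nonlinear argument uses a multiplier of Zames--Falb type~\cite{ZF68}, with constant phase as in the off-axis circle criterion~\cite{CN68}; see~\cite{DREAM} for a recent use of Zames--Falb multipliers in delayed optimization. Such criteria are usually only sufficient, whereas we construct a multiplier that gives the exact threshold. The other difficulty is that the hierarchy combines the delays $0$, $\tau$ and $2\tau$ through matrices that do not commute. To prove instability uniformly in the dimension, we use subharmonicity of the spectral radius in place of perturbation theory.

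\section{Model description}

Layer $j=1,\dots,J$ has activity $\E_j(t)\in\R^{d_j}$ and predicts the layer below through an arbitrary real $d_{j-1}\times d_j$ matrix $\W_j$. The sensory input $\E_0$ and the top-down input $\E_{J+1}$ are given, and $\W_{J+1}=\mathbf{I}$. Both inputs are constant, except in Section~\ref{sec:dir}. Signals take a time $\tau_j\geq0$ to pass between layers $j-1$ and $j$, in either direction. The prediction errors and the dynamics are
\begin{align}
\cR_j(t)&=\E_j(t)-\W_{j+1}\E_{j+1}(t-\tau_{j+1}), && j=0,\dots,J,\label{err}\\
\E_j'(t)&=\alpha_j\W_j^\tp\cR_{j-1}(t-\tau_j)-\lambda_j\cR_j(t), && j=1,\dots,J.\label{lin}
\end{align}
The rates $\alpha_j$ and $\lambda_j$ control feedforward and feedback error correction. They are positive, except that we allow $\lambda_J=0$, which is the boundary condition of~\cite{FFV}. For identical layers and identity weights, \eqref{lin} is the delayed equation of~\cite[Section~5.2]{FFV} with $\widetilde\beta=0$. Given $A,\Lambda>0$, we say that a network belongs to $\cl$ if
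\[
\alpha_j\|\W_j\|^2\leq A\quad\text{and}\quad\lambda_j\leq\Lambda,\qquad j=1,\dots,J.
\]
Matrix norms are operator norms, and $\langle\cdot,\cdot\rangle$ is antilinear in its first argument.

A change of scale makes the model symmetric. Define $m_1=1$ and $m_{j+1}\alpha_{j+1}=m_j\lambda_j$, and give the error $\cR_j$ the weight $\varpi_j$, where $\varpi_0=\alpha_1$ and $\varpi_j=m_j\lambda_j$ for $j\geq1$. For $x=(x_1,\dots,x_J)$, set
\[
Ux=\big(0,\sqrt{\lambda_1}x_1,\dots,\sqrt{\lambda_J}x_J\big),\qquad
Yx=\big(\sqrt{\alpha_1}\W_1x_1,\dots,\sqrt{\alpha_J}\W_Jx_J,0\big),
\]
with blocks numbered from $0$ to $J$. Then $\|U\|^2=\max\lambda_j$ and $\|Y\|^2=\max\alpha_j\|\W_j\|^2$. Let $\cT$ delay block $j$ by $\tau_{j+1}$. If $x_j/\sqrt{m_j}$ is the difference of two solutions with the same inputs, the difference of the weighted errors $(\sqrt{\varpi_j}\cR_j)_j$ is $(U-\cT Y)x$, and
\begin{equation}
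x'=-\cH x,\qquad \cH:=(U^\tp-Y^\tp\cT)(U-\cT Y).\label{sym}
\end{equation}
The Laplace symbol of $\cH$ is
\[
H(s)=(U-\Theta(s)Y)^\tp(U-\Theta(s)Y),\qquad\Theta(s)=\mathrm{diag}\big(e^{-s\tau_{j+1}}\mathbf{I}\big).
\]
This matrix is complex symmetric, but in general it is not normal.

\section{The linear case}

In this section all delays equal $\tau$. The characteristic roots are then the solutions $s$ of
\begin{equation}
\det\big(s\mathbf{I}+K(e^{-s\tau})\big)=0,\qquad K(z):=(U-zY)^\tp(U-zY).\label{char}
\end{equation}
We call $\omega>0$ a \emph{neutral frequency} if $\mbi\omega$ is a root. The \emph{onset delay} $\tau_c\leq\infty$ of a network is the infimum of the delays at which it has a neutral frequency. By rescaling time, increasing $\tau$ is equivalent to increasing all rates by a common factor at fixed $\tau$.

Our basic example is the \emph{uniform chain}, with $d_j=1$, $\W_j=1$, $\alpha_j=\alpha$ and $\lambda_j=\lambda$. Its matrix $K(z)$ is tridiagonal Toeplitz, with eigenvalues
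\begin{equation}
\lambda+\alpha z^2+2z\sqrt{\alpha\lambda}\,\cos\frac{n\pi}{J+1},\qquad n=1,\dots,J.\label{chain}
\end{equation}

\subsection{The frequency band}

The function $\phi\mapsto\phi(1-\cot\phi)^2$ decreases from $+\infty$ to $0$ on $(0,\pi/4]$ and increases back to $+\infty$ on $[\pi/4,\pi)$. Hence, for $y\geq0$,
\[
\mathcal I(y):=\big\{\phi\in(0,\pi)~\big|~\phi(1-\cot\phi)^2\leq2y\big\}
\]
is a compact interval, which shrinks to $\{\pi/4\}$ as $y\to0$.

\begin{thm}\label{thm:band}
Consider linear networks in $\cl$ with a common delay $\tau$.
\begin{itemize}
\item[(i)] Every neutral frequency satisfies
\begin{equation}
\omega\leq2A\sin^2(\omega\tau)\quad\text{and}\quad\omega\big(1-\cot(\omega\tau)\big)^2\leq2\Lambda.\label{band}
\end{equation}
Conversely, if $\omega>0$ satisfies both inequalities strictly, it is a neutral frequency of some uniform chain in $\cl$.
\item[(ii)] For $\tau<\tau_c$, no root $s\neq0$ has $\Re\,s\geq0$. If $\tau_c<\infty$, there is a neutral frequency at $\tau=\tau_c$, and every such frequency satisfies $\omega\tau_c\in\mathcal I(\Lambda\tau_c)$.
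\end{itemize}
\end{thm}

\begin{proof}
(i) Let $\xi$ be a unit null vector of $\mbi\omega\mathbf{I}+K(e^{-\mbi\phi})$, where $\phi=\omega\tau$. Put $l=|U\xi|^2$, $q=|Y\xi|^2$ and $p=\Re\langle U\xi,Y\xi\rangle$. Then
\begin{equation}
\mbi\omega+l-2pe^{-\mbi\phi}+qe^{-2\mbi\phi}=0.\label{scalar}
\end{equation}
This forces $\sin\phi\neq0$. Taking imaginary parts before and after multiplication by $e^{\mbi\phi}$, we see that \eqref{scalar} is equivalent to
\begin{equation}
p=q\cos\phi-\frac{\omega}{2\sin\phi},\qquad l=q-\omega\cot\phi.\label{pl}
\end{equation}
These relations give $lq-p^2=q^2\sin^2\phi-\omega^2/(4\sin^2\phi)$. The Cauchy--Schwarz inequality $p^2\leq lq$ therefore yields
\[
q\geq q_0:=\frac{\omega}{2\sin^2\phi},\qquad l\geq l_0:=q_0-\omega\cot\phi=\frac\omega2(1-\cot\phi)^2.
\]
Since $q\leq A$ and $l\leq\Lambda$, this proves \eqref{band}.

Conversely, suppose that $q_0<A$ and $l_0<\Lambda$. If $l_0=0$, take $J=1$, $\lambda=0$ and $\alpha=q_0$. Otherwise, define $p$ and $l$ by \eqref{pl} as functions of $q\geq q_0$. The ratio $p^2/(lq)$ is continuous, equals $1$ at $q_0$, and is smaller than $1$ for $q>q_0$. It thus equals $\cos^2(\pi/(J+1))$ for some $J$ and some $q$ as close to $q_0$ as we wish. By \eqref{chain} with $n=1$ or $n=J$, the chain with $\alpha=q$ and $\lambda=l$ has the neutral frequency $\omega$.

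(ii) We first keep the roots away from the origin. Let $s\neq0$ be a root with $\Re\,s\geq0$ and unit null vector $\xi$, and put $z=e^{-s\tau}$ and $d=|(U-Y)\xi|^2$. Writing $U-zY=(U-Y)+(1-z)Y$ and using $|1-z|\leq\tau|s|$, we get
\[
\tfrac12(|s|+d)\leq|s+d|\leq2\tau|s|\sqrt{Ad}+A\tau^2|s|^2\leq\tfrac12d+3A\tau^2|s|^2.
\]
Thus $6A\tau^2|s|\geq1$. We also have $|s|\leq(\sqrt A+\sqrt\Lambda)^2$. There are therefore no such roots for small $\tau$, and by Rouch\'e's theorem none can appear while $\tau<\tau_c$. By compactness, a finite infimum $\tau_c$ is attained.

Conjugation by $\mathrm{diag}((-1)^j\mathbf{I})$ turns $K(z)$ into $K(-z)$. If we had $\omega\tau_c\geq\pi$, then $\omega$ would also be neutral at the smaller delay $\tau_c-\pi/\omega$. Hence $\omega\tau_c<\pi$, and \eqref{band} concludes.
\end{proof}

\subsection{Emergence of the rhythm}

Theorem~\ref{thm:band} does not say that an oscillation ever occurs. When $U=0$, the system splits into scalar loops, the strongest of which oscillates at $\|Y\|^2\tau=\pi/4$. For small $U$, however, we face a non-normal perturbation, under which eigenvalues are not continuous uniformly in the dimension. We use instead Vesentini's theorem~\cite[Theorem~6.4.2]{Ransford}: if $M$ is a holomorphic matrix-valued function on a planar domain and $\rho$ denotes the spectral radius, then $\log\rho(M)$ is subharmonic or identically $-\infty$.

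\begin{thm}\label{thm:onset}
Consider linear networks with a common delay, and let $A=\max_j\alpha_j\|\W_j\|^2>0$.
\begin{itemize}
\item[(i)] If all $\lambda_j$ equal $\lambda>0$ and $A>8\lambda$, then $\tau_c<\infty$.
\item[(ii)] For every $\delta>0$ there is $\varepsilon>0$, depending only on $\delta$, such that every network with $\max_j\lambda_j\leq\varepsilon A$ satisfies
\[
\Big|A\tau_c-\frac\pi4\Big|\leq\delta\quad\text{and}\quad\Big|\omega\tau_c-\frac\pi4\Big|\leq\delta
\]
for each neutral frequency $\omega$ at $\tau_c$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Suppose that $\tau_c=\infty$. For real $\omega\neq0$, the polynomial $z\mapsto\det(\mbi\omega\mathbf{I}+K(z))$ has no zero on the unit circle. It has none inside for large $|\omega|$, and hence none inside for any $\omega\neq0$. So $K(z)$ has no nonzero imaginary eigenvalue when $|z|\leq1$. The algebraic multiplicity of the eigenvalue $0$ is constant outside a finite set of values of $z$. On the rest of the disk, which is connected, the number of eigenvalues with negative real part is therefore constant. It is zero, because $K(z)$ is positive semidefinite for real $z$. By continuity, all eigenvalues have nonnegative real part throughout the disk.

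Consequently $M(z)=(K(z)-\lambda\mathbf{I})(K(z)+\lambda\mathbf{I})^{-1}$ has spectral radius at most $1$, and $M(0)=0$. The maximum principle for $\log\rho(M(z)/z)$ gives $\rho(M(z))\leq|z|$. Since $K-\lambda\mathbf{I}=2\lambda M(\mathbf{I}-M)^{-1}$, we get $\rho(K(z)-\lambda\mathbf{I})\leq2\lambda$ for $|z|=1/2$. The matrix polynomial
\[
w^2\big(K(1/w)-\lambda\mathbf{I}\big)=Y^\tp Y-w(U^\tp Y+Y^\tp U)
\]
thus has spectral radius at most $8\lambda$ on $|w|=2$, and hence at $w=0$. This means that $A\leq8\lambda$.

(ii) Rescale time so that $A=1$. It suffices to show that $\limsup\tau_c\leq\pi/4$ along any sequence of networks with $\|U\|\to0$. Indeed, Theorem~\ref{thm:band} then gives $\phi=\omega\tau_c\to\pi/4$ and $\tau_c\geq\phi/(2\sin^2\phi)\to\pi/4$. Suppose, to the contrary, that there are $\tau>\pi/4$ and networks with $\tau_c>\tau$, $\|Y_n\|=1$ and $\varepsilon_n=\|U_n\|\to0$.

\emph{Step 1: the largest eigenvalue survives almost everywhere.} Let
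\[
L_n(w)=(wU_n-Y_n)^\tp(wU_n-Y_n)=w^2K_n(1/w).
\]
This matrix is within $(1+\varepsilon_n|w|)^2-1$ of the real symmetric matrix $Y_n^\tp Y_n$, so its eigenvalues are within that distance of $[0,1]$. On the disk $|w|<R$, the function $2\log(1+\varepsilon_nR)-\log\rho(L_n(w))$ is nonnegative and superharmonic. Its mean is at most its value at $0$, which tends to zero. After extraction, $\rho(L_n(w))\to1$ for almost every $w\in\mathbb C$. For these $w$, some eigenvalue of $L_n(w)$ tends to $1$.

\emph{Step 2: stability provides a subharmonic function.} For $\Re\,\zeta>0$, set
\[
B_n(\zeta)=\mathbf{I}+\frac{\tau}{\zeta}K_n(e^{-\zeta}),\qquad b(\zeta)=1+\frac{\tau e^{-2\zeta}}{\zeta}.
\]
An eigenvalue of $B_n(\zeta)$ in $(-\infty,0]$ could be written as $1-\tau/\tau'$ with $0<\tau'\leq\tau$. Then $\zeta/\tau'$ would be a root for the delay $\tau'$, contradicting Theorem~\ref{thm:band}(ii). The principal logarithm of $B_n$ is thus holomorphic, and
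\[
u_n:=\max_{\beta\in\mathrm{Spec}(B_n)}\arg\beta=\log\rho\big(\exp(-\mbi\log B_n)\big)
\]
is subharmonic, with $|u_n|\leq\pi$. By Step~1, the spectrum of $B_n(\zeta)$ accumulates only on the segment $[1,b(\zeta)]$, and for almost every $\zeta$ it contains a point tending to $b(\zeta)$. Therefore
\begin{equation}
\limsup u_n\leq0\ \text{ where }\Im\,b<0,\qquad
\liminf u_n\geq\arg b\ \text{ a.e.\ where }\Im\,b>0.\label{jump}
\end{equation}

\emph{Step 3: such a jump is impossible.} For $y$ slightly larger than $\pi/4$, the point $\zeta_0=y(\mbi-\cot2y)$ has positive real part, and
\[
b(\zeta_0)=1-\tau\,\frac{\sin2y}{y}\,e^{2y\cot2y}<0.
\]
Since $b'(\zeta_0)\neq0$, we may use $b$ as a conformal coordinate near $\zeta_0$. In this coordinate, take a disk of small fixed radius, centered at a point where the second inequality in \eqref{jump} holds. We can choose the center so close to $b(\zeta_0)$ that its argument exceeds $3\pi/4$ and a third of the disk lies in $\{\Im\,b<0\}$. The sub-mean inequality and Fatou's lemma then give $3\pi/4\leq2\pi/3$, a contradiction.
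\end{proof}

\subsection{Direction of the travelling waves}\label{sec:dir}

We now let the inputs oscillate, and consider solutions $\E_j(t)=\Re(e^{\mbi\omega t}e_j)$, $j=0,\dots,J+1$. To compare layers of different widths, we use the imaginary part of the cross-spectrum~\cite{Nolte} between a layer and the prediction made of it:
\[
\Phi_j:=\Im\langle\W_je_j,e_{j-1}\rangle,\qquad j=1,\dots,J+1.
\]
The wave travels forward from $j-1$ to $j$ if $\Phi_j>0$, and backward if $\Phi_j<0$. For $\W_j=1$ and $e_j=e^{\mbi j\theta}$ we have $\Phi_j=-\sin\theta$, in agreement with the convention of~\cite{FFV}.

\begin{thm}\label{thm:dir}
Consider a linear network with a common delay $\tau$. Suppose that $0<\omega\tau<\pi$ and
\begin{equation}
\omega\cot(\omega\tau)>\max_j\big(\alpha_j\|\W_j\|^2-\lambda_j\big).\label{fw}
\end{equation}
Let $1\leq j\leq J$ be such that $e_j\neq0$. Under sensory drive alone ($e_{J+1}=0$), we have $\Phi_j>0$. Under top-down drive alone ($e_0=0$), we have $\Phi_{j+1}<0$. If \eqref{fw} is replaced by $\omega\cot(\omega\tau)<-\max_j\lambda_j$, both signs are reversed.
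\end{thm}

\begin{proof}
With $z=e^{-\mbi\omega\tau}$, equation \eqref{lin} reads
\[
z^{-1}(\mbi\omega+\lambda_j)e_j+\alpha_jz\W_j^\tp\W_je_j=\alpha_j\W_j^\tp e_{j-1}+\lambda_j\W_{j+1}e_{j+1}.
\]
Pairing with $e_j$ and taking imaginary parts gives the balance law
\[
\alpha_j\Phi_j-\lambda_j\Phi_{j+1}=\sin(\omega\tau)\Big[\big(\omega\cot(\omega\tau)+\lambda_j\big)|e_j|^2-\alpha_j|\W_je_j|^2\Big].
\]
Unless $e_j=0$, the right-hand side is positive under \eqref{fw} and negative under the other condition. We conclude by induction, downward from $\Phi_{J+1}=0$ or upward from $\Phi_1=0$.
\end{proof}

\section{Beyond the linear case}

We allow unequal delays again, and give each neuron a voltage and an activation function. With the errors \eqref{err}, the model becomes
\begin{equation}
\V_j'=\mu_j(\E_j-\V_j)+\alpha_j\W_j^\tp\cR_{j-1}(\cdot-\tau_j)-\lambda_j\cR_j,\qquad\E_j=S_j(\V_j).\label{nl}
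\end{equation}
Here the rates $\mu_j>0$ are arbitrary, and $S_j$ acts on each coordinate by a nondecreasing $1$-Lipschitz function, which may differ between neurons. Initial histories are continuous. Examples of activations are rectification, $\tanh$ and soft thresholding, while $S_j=\mathrm{id}$ gives back \eqref{lin}. The nonlinearity enters as in the sparse coding circuits of~\cite{Rozell}.

Each $S_j$ is the proximal map of a convex function, and the equilibria minimize the sum of $\frac12\sum\varpi_j|\cR_j|^2$ and a convex prior. An equilibrium exists, for instance, if $\lambda_J>0$ (by strong convexity) or if the $S_j$ are bounded (by Brouwer's theorem).

\subsection{The critical delay and the selected frequency}

Let $\phi_0\approx1.1656$ be the root of $\tan\phi=2\phi$ in $(0,\pi/2)$, and let $r_0=\sin\phi_0-\cos\phi_0\approx0.5248$. Define $\phi_*\in(\pi/4,\phi_0]$, $\tau_*$ and $\omega_*$ by
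\begin{equation}
\sin\phi_*-\cos\phi_*=\min\big\{\sqrt{\Lambda/A},\,r_0\big\},\qquad
\tau_*=\frac{\phi_*}{2A\sin^2\phi_*},\qquad\omega_*=\frac{\phi_*}{\tau_*}.\label{star}
\end{equation}
As $\Lambda/A$ grows from $0$ to $r_0^2$, the product $A\tau_*$ decreases from $\pi/4$ to about $0.6900$, and it is constant afterwards.

A \emph{power spectrum} of a bounded solution is a measure $\cP$ on $\R$ such that, for some $T_n\to\infty$,
\[
\frac1{T_n}\int_0^{T_n}\sum_jm_j\langle\E_j(t+h),\E_j(t)\rangle\,\md t\longrightarrow\int_\R e^{\mbi\omega h}\,\md\cP(\omega),\qquad h\geq0.
\]
Such measures exist by the theorems of Arzel\`a--Ascoli and Bochner. We write $\chi(\psi)=\min\{1,(|\psi|-\phi_*)^2\}$.

\begin{thm}\label{thm:main}
Consider networks \eqref{nl} in $\cl$ that have an equilibrium and whose delays are at most $\tau$.
\begin{itemize}
\item[(i)] If $\tau<\tau_*$, every equilibrium is Lyapunov stable and every solution converges to an equilibrium.
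\item[(ii)] If $\tau>\tau_*$, some linear uniform chain in the class, with all delays equal to $\tau$, has a nonconstant periodic solution.
\item[(iii)] There are $\nu\in(0,1)$ and $C>0$, depending only on $\Lambda/A$, such that for $\tau\geq\tau_*$ every power spectrum of every bounded solution satisfies
\begin{equation}
\int_\R\chi(\omega\tau)\,|\omega|^{1+\nu}\,\md\cP\leq C\Big(1-\frac{\tau_*}{\tau}\Big)\int_\R|\omega|^{1+\nu}\,\md\cP<\infty.\label{conc}
\end{equation}
\end{itemize}
\end{thm}

Thus heterogeneous weights, unequal delays and nonlinear activations together do not lower the threshold of linear uniform chains. Part (iii) applies to all bounded activity, whether periodic or chaotic. It says that the measure $|\omega|^{1+\nu}\md\cP$, normalized when it is nonzero, concentrates at $\pm\omega_*$ as $\tau\downarrow\tau_*$, uniformly over all networks and all amplitudes.

\subsection{Study of the symbol}

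The main step is to find a phase rotation that controls $H(\mbi\omega)$ at all frequencies, with no loss at $\omega_*$.

\begin{lem}\label{lem:symbol}
There are $k\in[1,\pi/2]$ and $c>0$, depending only on $\Lambda/A$, with the following property. For every network in $\cl$ with delays at most $\tau$, every $\omega\geq0$ and every complex unit vector $\xi$,
\begin{align}
\Re\big[(1-\mbi k)\langle\xi,H(\mbi\omega)\xi\rangle\big]&\geq-k\,\frac{\omega\tau}{\tau_*}\big(1-c\chi(\omega\tau)\big),\label{key}\\
\Re\langle\xi,H(\mbi\omega)\xi\rangle&\geq-A\min\{1,\omega^2\tau^2\}.\label{key2}
\end{align}
\end{lem}

\begin{proof}
Rescale time so that $A=1$. The Hermitian part of a complex symmetric matrix is real, so we may take $\xi$ real. Then $\langle\xi,H(\mbi\omega)\xi\rangle$ is a sum of terms $(u-ye^{-\mbi\phi})^2$, where $u$ and $y$ are corresponding coordinates of $U\xi$ and $Y\xi$, and $0\leq\phi\leq\psi:=\omega\tau$. Each term has real part at least $-y^2\sin^2\phi$, which gives \eqref{key2}.

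Put $\kappa(\phi)=k\sin\phi-\cos\phi$. For any $b\geq0$, we have $bu^2+(u+\kappa y)^2\geq\frac b{1+b}\kappa^2y^2$, and so
\[
\Re\big[(1-\mbi k)(u-ye^{-\mbi\phi})^2\big]=(u+\kappa y)^2-(1+k^2)y^2\sin^2\phi\geq-bu^2-\sigma_b(\phi)y^2,
\]
where
\[
\sigma_b(\phi):=(1+k^2)\sin^2\phi-\frac{b}{1+b}\,\kappa(\phi)^2.
\]
It therefore suffices to find, for each $\psi\geq0$, some $b\geq0$ such that
\begin{equation}
\frac{k\psi}{\tau_*}-b\Lambda-\max\Big\{0,\max_{[0,\psi]}\sigma_b\Big\}\geq c\,\frac{k\psi}{\tau_*}\,\chi(\psi).\label{goal}
\end{equation}

\emph{Step 1: choice of the constants.} Let $r=\sin\phi_*-\cos\phi_*$ and $t_*=\phi_*\cot\phi_*\in[1/2,\pi/4)$. We take
\[
k=1+\frac{2t_*-1}{1+\phi_*-t_*}\in\Big[1,\frac\pi2\Big],\qquad a=\frac{(k-1)\sin\phi_*}{r},
\]
so that $\kappa(\phi_*)=(1+a)r$. Either $r^2=\Lambda$, or $\phi_*=\phi_0$ and $a=0$. In both cases $a\Lambda=ar^2\leq(\pi/2-1)r_0<1/3$. Direct computation gives
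\begin{align*}
\sigma_a(\phi_*)+ar^2&=2k\sin^2\phi_*=\frac{k\phi_*}{\tau_*},\\
\sigma_a'(\phi_*)&=2\sin^2\phi_*\big[(k+1)\cot\phi_*-(k-1)\big]=\frac k{\tau_*}.
\end{align*}
The line $\ell(\phi)=k\phi/\tau_*-a\Lambda$ is thus tangent to $\sigma_a$ at $\phi_*$.

\emph{Step 2: the line lies above the curve.} With $\theta=a/(1+a)$, we have
\[
\sigma_a(\phi)=\mathrm{const}+\theta k\sin2\phi-\Big[\theta+(1-\theta)\frac{1+k^2}2\Big]\cos2\phi=\mathrm{const}+R\sin2(\phi-\phi_1)
\]
for some $R>0$ and $\phi_1\in(0,\pi/4]$. Put $\phi_2=\phi_1+\pi/4$. On $[0,\phi_2]$ the function $\sigma_a$ increases to its global maximum. It is convex on $[0,\phi_1]$, and $\sigma_a''<0$ on $(\phi_1,\phi_2]$. Since $\pi/4<\phi_*<\pi/2$ and $\sigma_a'(\phi_*)>0$, we have $\phi_1<\phi_*<\phi_2$. Hence $\ell-\sigma_a$ is positive on $[\phi_1,\phi_2]$, apart from a zero of order exactly two at $\phi_*$. It is also positive on $(0,\phi_1]$, because it is concave there and
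\[
\ell(0)-\sigma_a(0)=\theta\big(1-r\kappa(\phi_*)\big)\geq\theta(1-r_0\pi/2)\geq0.
\]

\emph{Step 3: conclusion.} For $\psi\geq\tau_*/3$, take $b=a$. The left-hand side of \eqref{goal} is the minimum of $\ell(\psi)$ and $\ell(\psi)-\sigma_a(\min\{\psi,\phi_2\})$. The first quantity is positive because $a\Lambda<1/3$. The second is positive apart from its double zero at $\phi_*$. Both grow linearly at infinity, so \eqref{goal} holds for small $c$.

For $\psi\leq\tau_*/3$, take $b=0$. Since $\tau_*<1$ and $k+1/k<9/4$, the left-hand side is at least $k\psi/\tau_*-(1+k^2)\psi^2\geq k\psi/(4\tau_*)$.
\end{proof}

\subsection{A fractional energy estimate}

In the time domain, the rotation by $1-\mbi k$ corresponds to a fractional derivative. Let $\vartheta=\arctan k$ and $\nu=2\vartheta/\pi$, so that
\begin{equation}
\overline{(\mbi\omega)^\nu}=\omega^\nu\cos\vartheta\,(1-\mbi k),\qquad\omega\geq0.\label{phase}
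\end{equation}
Put $g(t)=t^{-\nu}/\Gamma(1-\nu)$. For a locally Lipschitz function $x$ vanishing on $(-\infty,0]$, set
\begin{equation}
\partial^\nu x(t)=\int_0^tg(t-s)x'(s)\,\md s=\int_0^\infty|g'(h)|\big(x(t)-x(t-h)\big)\,\md h.\label{frac}
\end{equation}
This operator has symbol $s^\nu$. The first inequality below is of the classical type used in~\cite{ZF68}. The second makes our result independent of the rates $\mu_j$.

\begin{lem}\label{lem:mono}
Let $v$ be real, locally Lipschitz and zero on $(-\infty,0]$. Let $x=f_1(v)$ and $p=f_2(v)$, where $f_1,f_2$ are nondecreasing Lipschitz functions vanishing at $0$. Then, for all $T>0$, the integrals over $[0,T]$ of $p\,\partial^\nu x$, $p'\partial^\nu x$, $px$ and $p'x$ are nonnegative. Moreover, for $T\geq1$,
\begin{equation}
\int_0^Tx'\,\partial^\nu x\,\md t\geq\frac{g''(1)}2\int_0^{T-1}\!\!\int_0^1|x(t+h)-x(t)|^2\,\md h\,\md t.\label{incr}
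\end{equation}
\end{lem}

\begin{proof}
Let $\Psi(w)=\int_0^wf_2\,\md f_1\geq0$. By monotonicity,
\[
p(t)\big(x(t)-x(t-h)\big)\geq\Psi(v(t))-\Psi(v(t-h)).
\]
The right-hand side integrates over $[0,T]$ to $\int_{T-h}^T\Psi(v)\geq0$. With \eqref{frac}, this proves the first claim.

Next, $g(t-s)=\int_0^\infty g''(h)(h-t+s)_+\,\md h$, and $(h-t+s)_+$ is the length of the set $\{t_0:t-h<t_0<s\}$. Writing $t_1=\min\{t_0+h,T\}$, Fubini's theorem gives
\[
\int_0^Tp'\,\partial^\nu x\,\md t=\int_0^\infty g''(h)\int_{-\infty}^T\int_{t_0}^{t_1}\big(x(t)-x(t_0)\big)p'(t)\,\md t\,\md t_0\,\md h.
\]
The innermost integral equals $\int_{v(t_0)}^{v(t_1)}\big(f_1-f_1(v(t_0))\big)\,\md f_2\geq0$, which proves the second claim. The same formula on $[0,T]$ handles $p'x$, and $px\geq0$ pointwise. When $f_2=f_1$, the innermost integral is $\frac12|x(t_1)-x(t_0)|^2$, and \eqref{incr} follows.
\end{proof}

\begin{lem}\label{lem:passive}
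Consider a network in $\cl$ with delays at most $\tau$, and let $\tau/\tau_*<\gamma<1$. There is $\eta>0$ such that, for every locally Lipschitz $x$ vanishing on $(-\infty,0]$ and every $T>0$,
\[
\int_0^T\big\langle\partial^\nu x+\eta x,\ \gamma x'+\cH x\big\rangle\,\md t\geq0.
\]
\end{lem}

\begin{proof}
Let $Z(s)=(\gamma s\mathbf{I}+H(s))/(s^\nu+\eta)$, and fix a unit vector $\xi$. By Lemma~\ref{lem:symbol}, \eqref{phase} and complex conjugation, for all real $\omega$,
\[
|(\mbi\omega)^\nu+\eta|^2\,\Re\langle\xi,Z(\mbi\omega)\xi\rangle\geq\Big(\gamma-\frac\tau{\tau_*}\Big)\sin\vartheta\,|\omega|^{1+\nu}-\eta A|\omega\tau|^{1+\nu}.
\]
We choose $\eta$ so small that this is nonnegative. The function $\Re\langle\xi,Z(s)\xi\rangle$ is harmonic in the right half-plane, continuous up to the boundary, and tends to $+\infty$ at infinity. It is therefore nonnegative throughout.

For $\delta>0$, the function $Z_\delta(s)=Z(s/(1+\delta s))$ is bounded and holomorphic in the right half-plane, with nonnegative Hermitian part. It defines a bounded causal operator on $L^2(\R_+)$. Applying Plancherel's theorem to $w\mathbf 1_{[0,T]}$ and using causality, we get $\int_0^T\langle w,Z_\delta w\rangle\geq0$ for every real $w\in L^2(\R_+)$.

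After modifying $x$ beyond $T$, we may assume that it has compact support. Take $w=\partial^\nu x+\eta x$. We have $\|Z_\delta(\mbi\omega)\|\leq C(1+|\omega|)^{1-\nu}$ uniformly in $\delta$. By dominated convergence, $Z_\delta w\to\gamma x'+\cH x$ in $L^2$ as $\delta\to0$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $(\V^*,\E^*)$ be an equilibrium, and set
\[
v_j=\sqrt{m_j}(\V_j-\V_j^*),\qquad x_j=\sqrt{m_j}(\E_j-\E_j^*),\qquad p=v-x.
\]
Each coordinate of $x$ and of $p$ is a nondecreasing $1$-Lipschitz function of the same coordinate of $v$, vanishing at $0$. As in \eqref{sym}, we have $v'+\mu p+\cH x=0$, where $\mu=\mathrm{diag}(\mu_j\mathbf{I})$. This equation is globally Lipschitz, so solutions exist for all $t\geq0$.

Let $N=\sup_{[-2\tau,0]}|v|$. Until the end of part (i), $C$ denotes constants that may depend on the network, but not on the solution or on the chosen equilibrium. Gronwall's lemma gives $|v|+|v'|\leq CN$ on $[0,1+2\tau]$. We replace $v(t)$ by $\min\{t_+,1\}v(t)$, extended by zero to the past, and redefine $x$ and $p$ as the same functions of $v$. Nothing changes for $t\geq1$, and now
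\begin{equation}
x'+\cH x+p'+\mu p=F\quad\text{a.e.\ on }\R,\label{forced}
\end{equation}
where $|F|\leq CN$ and $F$ is supported in $[0,1+2\tau]$.

\paragraph{Proof of (i).} Pair \eqref{forced} with $\partial^\nu x+\eta x$ and integrate over $[0,T]$. The terms containing $p$ are nonnegative by Lemma~\ref{lem:mono}. By Lemma~\ref{lem:passive}, we are left with
\[
(1-\gamma)\Big[\int_0^T\langle\partial^\nu x,x'\rangle\,\md t+\frac\eta2|x(T)|^2\Big]\leq CN^2.
\]
Thus $|x|\leq CN$. Since $v'+\mu v=\mu x-\cH x+F$, it follows that
\begin{equation}
\sup_{t\geq0}\big(|v(t)|+|v'(t)|\big)\leq CN,\label{lyap}
\end{equation}
which is Lyapunov stability. By \eqref{incr}, we also have $\int_0^\infty\int_0^1|x(t+h)-x(t)|^2\,\md h\,\md t<\infty$.

By Arzel\`a--Ascoli, the translates $v(t_n+\cdot)$ converge locally uniformly, for some $t_n\to\infty$, to a bounded solution defined on $\R$. The last estimate shows that $x$ is constant along this solution. Then $v'+\mu v$ is constant, and boundedness on $\R$ forces $v$ to be constant. The limit is therefore an equilibrium. We apply \eqref{lyap} to this equilibrium, with initial time $t_n$. The corresponding values of $N$ tend to zero, so the whole solution converges to it.

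\paragraph{Proof of (ii).} By \eqref{star}, we have $\omega_*=2A\sin^2\phi_*$ and $\omega_*(1-\cot\phi_*)^2\leq2\Lambda$. The frequency $\omega=\phi_*/\tau<\omega_*$ thus satisfies \eqref{band} strictly, and Theorem~\ref{thm:band}(i) applies.

\paragraph{Proof of (iii).} For a bounded solution, $x$ is bounded and Lipschitz. Pairing \eqref{forced} with $\partial^\nu x$ and using Lemma~\ref{lem:mono}, we obtain
\begin{equation}
\limsup_{T\to\infty}\frac1T\int_0^T\langle\partial^\nu x,x'+\cH x\rangle\,\md t\leq0.\label{mean}
\end{equation}
Along a subsequence of $(T_n)$, the time average of $x(t+h)x(t)^\tp$ converges to $\int e^{\mbi\omega h}\md\mathbf P(\omega)$. Here $\mathbf P$ is a positive semidefinite matrix measure whose trace agrees with $\cP$ away from $\omega=0$. If two convolution filters are given by finite measures, with symbols $\hat a$ and $\hat b$, the average of $\langle a*x,b*x\rangle$ tends to $\int\mathrm{tr}(\hat a^*\hat b\,\md\mathbf P)$. Applied to difference quotients, this gives $\int\omega^2\,\md\cP<\infty$.

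The same formula holds for the operators in \eqref{mean}. Indeed, truncating the last integral in \eqref{frac} to $h\geq\epsilon$ approximates $\partial^\nu x$ uniformly. In particular $\partial^\nu x$ is bounded and uniformly continuous. A difference quotient of $x$ is a local average of $x'$. Transferring this averaging onto $\partial^\nu x$ shows that replacing $x'$ by a difference quotient changes the long-time average by an amount that vanishes with the step. By dominated convergence, \eqref{phase} and \eqref{key},
\begin{align*}
0&\geq\Re\int\mathrm{tr}\Big[\overline{(\mbi\omega)^\nu}\big(\mbi\omega\mathbf{I}+H(\mbi\omega)\big)\md\mathbf P\Big]\\
&\geq\sin\vartheta\int|\omega|^{1+\nu}\Big[1-\frac\tau{\tau_*}\big(1-c\chi(\omega\tau)\big)\Big]\md\cP.
\end{align*}
This is \eqref{conc} with $C=1/c$.\qed

\section{Extension of the model: nonlinear predictions}

A nonlinearity can also be placed inside the prediction, as in~\cite{RB99,ADFV}. With delays, this gives
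\begin{equation}
\begin{split}
\cR_j(t)&=\E_j(t)-G_{j+1}\big(\E_{j+1}(t-\tau_{j+1})\big),\\
\E_j'(t)&=\alpha_jDG_j(\E_j(t))^\tp\cR_{j-1}(t-\tau_j)-\lambda_j\cR_j(t),
\end{split}\label{gen}
\end{equation}
with $G_{J+1}=\mathrm{id}$. The total squared error need no longer be convex, and this changes both the threshold and the possible frequencies.

\begin{thm}\label{thm:nonconvex}
Consider networks \eqref{gen} with $G_j\in C^2$, $\alpha_j\sup\|DG_j\|^2\leq A$, $0<\lambda_j\leq\Lambda$ and delays at most $\tau$. Let
\[
\tau_\flat=\frac1{2\big(A+\sqrt{A\Lambda}\big)}.
\]
If $\tau<\tau_\flat$, every solution is bounded and approaches the set of equilibria. If $\tau>\tau_\flat$, the class contains networks with nonconstant periodic solutions of arbitrarily large minimal period.
\end{thm}

\begin{proof}
Solutions are global, since the right-hand side grows at most linearly. Let $x_j=\sqrt{m_j}\E_j$, and for $0\leq j\leq J$ let $u_j=\sqrt{\varpi_j}\E_j$ and $y_j=\sqrt{\varpi_j}G_{j+1}(\E_{j+1})$. Then $|u'|\leq\sqrt\Lambda|x'|$ and $|y'|\leq\sqrt A|x'|$. Pairing \eqref{gen} with $m_j\E_j'$ and summing gives $|x'|^2=\langle y',\cT(u-\cT y)\rangle-\langle u',u-\cT y\rangle$. Therefore
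\[
\frac{\md}{\md t}\frac{|u-y|^2}2+|x'|^2=\langle u',\cT y-y\rangle+\langle y',\cT u-u\rangle-\langle y',\cT^2y-y\rangle.
\]
An increment over a time $h$ is bounded in $L^2$ by $h$ times the derivative. The integral of the right-hand side over $[2\tau,T]$ is thus at most $(\tau/\tau_\flat)\int_0^T|x'|^2$. If $\tau<\tau_\flat$, we deduce that $u-y$ is bounded and that $x'\in L^2$. The first fact bounds $\E_J,\E_{J-1},\dots,\E_1$ in turn. Then $x'$ is uniformly continuous, so it tends to zero and every limit point is an equilibrium.

Now let $\tau>\tau_\flat$, and take all delays equal to $\tau$. Write $c_n=\cos(n\pi/(J+1))$, and fix $J$ such that $2\tau(A+c_1\sqrt{A\Lambda})>1$. For small $\omega>0$ and $\phi=\omega\tau$, we have
\[
\gamma:=\frac{\omega}{A\sin2\phi+2c_1\sqrt{A\Lambda}\sin\phi}<1.
\]
Take scalar layers with $\alpha_j=\alpha=\gamma A$ and $\lambda_j=\lambda=\gamma\Lambda$. Put $r_j=(A/\Lambda)^j$, $\E_0=0$ and $\E_{J+1}=-r_J$. Choose $\delta>0$ with $\gamma(1+\delta)^2\leq1$, and define, for a real parameter $b$ and $1\leq j\leq J$,
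\[
G_j(0)=-r_{j-1},\qquad G_j'(e)=1+\delta\sin\Big(\frac{be}{\delta\alpha r_{j-1}}\Big).
\]
These networks belong to the class, and $0$ is an equilibrium for every $b$. By \eqref{chain}, its characteristic function is the product of the factors
\[
\Delta_n(s)=s-b+\lambda+\alpha e^{-2s\tau}+2c_n\sqrt{\alpha\lambda}\,e^{-s\tau},\qquad n=1,\dots,J.
\]
The choice of $\gamma$ gives $\Im\,\Delta_1(\mbi\omega)=0$, so $\Delta_1(\mbi\omega)=0$ for some $b=b_0$.

The Hopf theorem~\cite[Chapter~11]{HVL} yields periodic solutions of minimal period close to $2\pi/\omega$, for suitable $b$ close to $b_0$, under two conditions: the root $\mbi\omega$ is simple and crosses the axis transversally as $b$ varies, and no root other than $\pm\mbi\omega$ lies in $\mbi\omega\mathbb Z$. The inequality $\psi\cos\psi<\sin\psi$ on $(0,\pi)$ gives $\Re\,\Delta_1'(\mbi\omega)>0$, while $\Im\,\Delta_n(\mbi\omega)>0$ for $n\geq2$. This is the first condition. For integers $m\geq2$, the inequality $|\sin m\psi|<m\sin\psi$ gives $\Im\,\Delta_n(\mbi m\omega)>0$. Finally,
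\[
\Delta_n(0)=\alpha(1-\cos2\phi)+2\sqrt{\alpha\lambda}\,(c_n-c_1\cos\phi)
\]
is positive for $n=1$, and negative for $n\geq2$ when $\omega$ is small. This is the second condition. Since $\omega$ can be arbitrarily small, the proof is complete.
\end{proof}

\section{Discussion}

\subsection{Contributions}

The decomposition into independent neural assemblies used in~\cite{FFV} is unavailable for general weights. We have shown that, in the delayed model without feedforward drive, much of the behavior is nevertheless controlled by the two numbers $A$ and $\Lambda$. In the linear case with a common delay, they determine the set of possible neutral frequencies up to the cases of equality in \eqref{band}. The period $8\tau$ of a single loop is recovered in the weak-feedback limit, uniformly over all architectures. In the nonlinear model \eqref{nl}, the same two numbers determine the exact worst-case threshold. In particular, when an equilibrium exists, the condition $A\tau\leq0.69$ ensures global convergence for all feedback rates.

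\subsection{Biological interpretations}

Take $\tau=12$\,ms and $1/\Lambda=200$\,ms, as in the simulations of~\cite{AVR19}. Then $\mathcal I(\Lambda\tau)\approx[0.605,0.993]$. Any linear network whose onset occurs at this delay oscillates between 8.0 and 13.2\,Hz, whatever its depth, widths, weights and feedforward rates. If moreover $\lambda_j=\Lambda$ and $1/A=20$\,ms, Theorem~\ref{thm:dir} shows that all frequencies up to 14.8\,Hz travel forward under sensory drive and backward under top-down drive. The directions are reversed between 21.4 and 41.6\,Hz. For the same $A$ and $\Lambda$, Theorem~\ref{thm:main} gives $\tau_*\approx14.1$\,ms and a selected frequency of about 11.4\,Hz.

Stronger feedback widens the band. For a delay of 12\,ms, its upper end reaches 20.8\,Hz at $\Lambda\tau=\pi/4$ and 31.25\,Hz at $\Lambda\tau=3\pi/2$. The synchronous gamma oscillations found in~\cite{FFV} have $\omega\tau>\pi$. By Theorem~\ref{thm:band}(ii), such a frequency is never the first to appear as the delay grows in a finite network \eqref{lin}.

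\subsection{Limitations and future extensions}

We have not treated the instantaneous feedforward drive $\beta>0$ of~\cite{FFV}, nor errors carried by weights other than the transposed prediction weights. Every interior point of the band is a neutral frequency of some network, but we do not claim that each occurs at onset. The thresholds $\tau_*$ and $\tau_\flat$ are sharp for their classes, and an individual network may tolerate longer delays. Our estimates use the layer weights $m_j$, so they do not exclude transient amplification along the hierarchy. The stability of the periodic orbits above threshold remains open, including that of the slow orbits in Theorem~\ref{thm:nonconvex}.

\subsection{Conclusion}

For linear networks with a common physiological delay and slow feedback, the alpha rhythm at onset follows from the error-correction loop and does not depend on the connectivity. This gives a mathematical basis to the proposal of~\cite{AVR19}. Frequency selection at the worst-case threshold persists under monotone activation functions, while general nonlinear predictions admit no lower bound on the frequency.

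\end{document}
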